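# Which Cones Are Robust Characteristic Cones? The Case of Sign-Constrained Semi-Definite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a semi-definite linear program whose coefficient matrices vary independently in closed convex uncertainty sets, Jeyakumar and Li showed that duality is governed by a single set, the robust characteristic cone. This paper asks which cones occur. We answer the question for monotone cones, which include the cones of all robustly feasible programs with nonnegativity constraints. For $n\ge2$ variables, a monotone cone, convex or not, is a robust characteristic cone if and only if it is a countable union of closed sets, and then compact uncertainty sets of $2n\times2n$ matrices suffice. In particular, every nonempty closed convex subset of $\mathbb R^n_+$ is the robust feasible set of a program of size $2n$ with strong duality for every objective. This size is optimal: a typical convex body in the open orthant admits no smaller such program. We further show that a monotone cone arises from ellipsoidal uncertainty sets, of unrestricted matrix size, if and only if it is semialgebraic. Consequently, the robust feasible sets of linear matrix inequalities that depend affinely on a parameter in a Euclidean ball are exactly the closed convex semialgebraic sets. Finally, we show that monotonicity cannot be dropped from the first characterization.

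**Key words.** Robust optimization, semi-definite programming, characteristic cone, strong duality, ellipsoidal uncertainty, representation of convex sets.

**AMS subject classification.** 90C22, 90C17, 90C46, 52A20, 14P10

## 1 Introduction

An uncertain semi-definite linear program minimizes $c^Tx$ subject to
$$A(x):=A_0+\sum_{i=1}^n x_iA_i\succeq0,$$
where each $A_i$, $i\in I:=\{0,1,\dots,n\}$, is only known to lie in a nonempty closed convex subset $\mathcal V_i$ of the space $S^m$ of symmetric $m\times m$ matrices. This is the matrix version of Soyster's column-wise uncertainty [15]. We call $\mathcal V=\mathcal V_0\times\dots\times\mathcal V_n$ a *system of size $m$*. Its robust counterpart and its optimistic dual [2, 11] are
$$(RP)\quad\inf\{c^Tx: x\in\mathcal F\},\qquad \mathcal F:=\{x\in\mathbb R^n: A(x)\succeq0\ \ \forall A\in\mathcal V\},$$
$$(ODP)\quad\sup\{-\mathrm{Tr}(A_0F): A\in\mathcal V,\ F\succeq0,\ \mathrm{Tr}(A_iF)=c_i,\ i=1,\dots,n\}.$$
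A *robust Slater point* is a point $x^0$ with $A(x^0)\succ0$ for all $A\in\mathcal V$.

Write $q_A(F)=(\mathrm{Tr}(A_iF))_{i\in I}$ and $\hat x=(1,x)$, and let $e_0,\dots,e_n$ be the unit vectors of $\mathbb R^{n+1}$. Up to the order and signs of the coordinates, the *robust characteristic cone* of Jeyakumar and Li [11] is
$$D=\{q_A(F)+re_0: A\in\mathcal V,\ F\succeq0,\ r\ge0\}.$$
It encodes both problems for all objectives, because
$$\mathcal F=\{x:\langle y,\hat x\rangle\ge0\ \ \forall y\in D\},\qquad \sup(ODP)=\sup\{-b:(b,c)\in D\}.\tag{1.1}$$
Suppose that $\mathcal F\neq\emptyset$. We say that the system *has strong duality* if, for every $c$, the two values agree and the dual value is attained when finite. By (1.1), this means that $D=C_{\mathcal F}$, where
$$C_K:=\{y\in\mathbb R^{n+1}:\langle y,\hat x\rangle\ge0\ \ \forall x\in K\}.$$
By [11, Theorem 2.2], it happens exactly when $D$ is closed and convex. The same paper shows that $D$ is convex for spectral norm balls and can be nonconvex otherwise.

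Later work, for instance [5, 19], gives duality criteria for much more general uncertain problems. As far as we know, the inverse question has not been considered: *which cones are robust characteristic cones, and how large must the matrices be?* The answer shows what the characteristic cone condition implies about a program, and in which ways it can fail.

We treat the sign-constrained case. A cone $C\subseteq\mathbb R^{n+1}$ containing $0$, not necessarily convex or closed, is called *monotone* if
$$C+\mathbb R^{n+1}_+\subseteq C\quad\text{and}\quad -e_0\notin\mathrm{cl}\,C.$$
Appending the constraints $x\ge0$ as a diagonal block replaces $D$ by $D+\mathbb R^{n+1}_+$, which is monotone if the program remains feasible. For a nonempty set $K$, the cone $C_K$ is monotone exactly when $K\subseteq\mathbb R^n_+$.

First, for $n\ge2$, we prove that a monotone cone is a robust characteristic cone if and only if it is an $F_\sigma$ set, and that size $2n$ always suffices. We also prove that size $2n-1$ fails for $C_K$ when $K$ is a typical convex body in the open orthant, in the sense of Baire category.

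Second, we prove that a monotone cone comes from ellipsoidal uncertainty sets if and only if it is semialgebraic. This yields an exact description of the robust feasible sets in the ellipsoidal model of Ben-Tal and Nemirovski [3], who showed that model to be NP-hard. Helton and Nie [8] conjectured that every convex semialgebraic set is a projection of the solution set of a linear matrix inequality, and Scheiderer [14] disproved this. For closed sets, we show that the statement becomes true when projection is replaced by robustness over a ball.

Third, we exhibit a convex body that is not the robust feasible set of any system with strong duality, although a translate of it is. So monotonicity cannot simply be omitted.

The closest earlier work that we know concerns the representation of convex sets by linear inequalities with smooth or analytic coefficients [6, 10], and Yomdin's study of suprema of smooth families [17]. Our upper bound uses the nested-cube construction of Whitney [16] and Kaufman [12]. Our lower bound uses a Sard-type estimate of the kind found in [1]. We prove the versions that we need.

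Section 2 contains the realization theorem, and Section 3 shows that its matrix size is optimal. Section 4 treats ellipsoidal uncertainty. Section 5 examines the sign restriction, and Section 6 lists open questions. Two auxiliary facts are proved in the Appendix.

## 2 Realization of Monotone Cones

Inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones. Vectors carry the Euclidean norm and matrices the Frobenius norm. The unit sphere of $\mathbb R^m$ is $\mathbb S^{m-1}$, and $q_A(v):=q_A(vv^T)$. We put $\mathbb R_+Y=\{ty:t\ge0,\ y\in Y\}$. In Sections 2, 3 and 5 we assume $n\ge2$.

We say that a system *models* a set $Y\subseteq\mathbb R^{n+1}$ if the following conditions hold.

- **(M1)** Each $y\in Y$ equals $q_A(v)$ for some $A\in\mathcal V$ and $v\in\mathbb R^m$.
- **(M2)** For each $A\in\mathcal V$ and each $F\succeq0$ of trace one, there exist $t>0$ and $y\in Y$ with $q_A(F)\ge ty$.

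**Lemma 2.1.** *If a system models $Y$, then*
$$\mathbb R_+Y+\mathbb R_+e_0\subseteq D\subseteq\mathbb R_+Y+\mathbb R^{n+1}_+.$$
*If, moreover, $x^0\ge0$ and $\langle y,\hat x^0\rangle>0$ for all $y\in Y$, then $x^0$ is a robust Slater point.*

*Proof.* The inclusions follow from (M1) and (M2) by scaling. For a unit vector $w$, (M2) gives $w^TA(x^0)w=\langle q_A(w),\hat x^0\rangle\ge t\langle y,\hat x^0\rangle>0$. □

The next lemma turns smooth maps into uncertainty sets. Its main point is that multipliers $F$ of higher rank are dominated by multipliers of rank one.

**Lemma 2.2.** *Let $m\ge2$ and let $g:\mathbb S^{m-1}\to\mathbb R^{n+1}$ be an even $C^2$ map. Then some compact system of size $m$ models $g(\mathbb S^{m-1})$.*

*Proof.* Let $L$ bound the absolute values of all $g_i$ and of their first two derivatives along unit-speed great circles. With $\nabla$ denoting the tangential gradient, put
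$$A_i^v=g_i(v)I_m+\tfrac12\big(v\nabla g_i(v)^T+\nabla g_i(v)v^T\big)+6L(I_m-vv^T),$$
and let $\mathcal V_i$ be the convex hull of $\{A_i^v:v\in\mathbb S^{m-1}\}$. This set is compact, and $v^TA_i^vv=g_i(v)$ gives (M1).

Let $w=v\cos\theta+u\sin\theta$, where $u\perp v$ is a unit vector and $0\le\theta\le\pi/2$. We have $0\le\theta-\sin\theta\cos\theta\le\theta^2$ and $\frac32\theta^2\le4\sin^2\theta$. So Taylor's formula gives
$$g_i(w)\le g_i(v)+\sin\theta\cos\theta\;u^T\nabla g_i(v)+4L\sin^2\theta.$$
Hence
$$w^TA_i^vw\ge g_i(w)+2L\big(1-(v^Tw)^2\big).$$
Both sides are even in $w$, so this holds for every unit vector $w$.

Now let $F=\sum_l\lambda_lw_lw_l^T$ be a spectral decomposition of $F\succeq0$ with trace one, where $\lambda_1$ is the largest eigenvalue. Since $v^TFv\le\lambda_1$,
$$\mathrm{Tr}(A_i^vF)\ge\sum_l\lambda_lg_i(w_l)+2L(1-\lambda_1)\ge g_i(w_1).$$
The vector $w_1$ depends on neither $i$ nor $v$. Thus $q_A(F)\ge g(w_1)$ for all $A\in\mathcal V$, which is (M2). □

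The boundary of a closed monotone cone is in general only Lipschitz. We now cover a Lipschitz surface by a $C^2$ map that stays above it.

**Lemma 2.3.** *Let $d\ge1$ and $k=2d+1$, and let $f:[0,1]^d\to\mathbb R^{n+1}$ be Lipschitz with image $E$. Then there is a $C^2$ map $\gamma:\mathbb R^k\to E+\mathbb R^{n+1}_+$ with $E\subseteq\gamma([0,1]^k)$.*

*Proof.* Put $s=10^d$ and $b=10s^2$, so that $b^d=s^k$. Divide $Q_0=[0,1]^d$ into $b^d$ equal closed cubes, and repeat this in each of them. For a cube $Q$ of level $j$, let $Q^-$ be its parent, and let $p_Q$ be the componentwise maximum of $f$ on $Q$. Then
$$p_Q\in E+\mathbb R^{n+1}_+,\qquad p_Q\le p_{Q^-},\qquad\|p_Q-p_{Q^-}\|=O(b^{-j}).$$

The *core* of a cube is the concentric cube with one third of its side. Put $T_{Q_0}=[0,1]^k$. Given $T_Q$, divide its core into $s^k$ equal closed cubes and assign them bijectively to the children of $Q$. The cubes $T_Q$ of level $j$ have side $(3s)^{-j}$ and disjoint interiors.

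By rescaling one fixed function, choose smooth $\chi_Q:\mathbb R^k\to[0,1]$, supported in the interior of $T_Q$ and equal to one on its core. Define
$$\gamma=p_{Q_0}+\sum_{j\ge1}\ \sum_{Q\text{ of level }j}\chi_Q\,(p_Q-p_{Q^-}).$$
The $j$-th inner sum has $C^2$ norm $O((3s)^{2j}b^{-j})=O(0.9^j)$. So $\gamma$ is $C^2$.

Fix $t\in\mathbb R^k$. The cubes of positive level with $\chi_Q(t)>0$ form a chain $Q_1\supset Q_2\supset\cdots$, and $\chi_Q(t)=1$ for each member other than a last one. If the chain is empty, then $\gamma(t)=p_{Q_0}$. If it ends at $Q$, then $\gamma(t)$ lies on the segment from $p_Q$ to $p_{Q^-}$, and so $\gamma(t)\ge p_Q$. If it is infinite, then $\gamma(t)=f(u)$, where $\{u\}=\bigcap_jQ_j$. Every infinite chain occurs, at the point $t\in\bigcap_jT_{Q_j}$. Both assertions follow. □

Call a monotone cone $C$ *strict at $x^0$* if it is closed and $\langle y,\hat x^0\rangle>0$ for all $y\in C\setminus\{0\}$. This forces $x^0>0$. If a compact system has a monotone cone $D$ and a robust Slater point $x^0$, then $D$ is strict at $x^0$; closedness is [11, Theorem 2.3(i)].

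**Theorem 2.1. (Realization)** *For a monotone cone $C\subseteq\mathbb R^{n+1}$, the following statements are equivalent:*

(i) *$C$ is the robust characteristic cone of some system.*

(ii) *$C$ is a countable union of closed sets.*

(iii) *$C$ is the robust characteristic cone of a compact system of size $2n$.*

*If $C$ is strict at $x^0$, then the system in* (iii) *can be chosen with robust Slater point $x^0$.*

*Proof.* Clearly (iii) implies (i). The cone $D$ is a continuous image of a closed subset of a Euclidean space, so (i) implies (ii). Assume (ii).

[**Reduction to closed cones**]. Write $C\setminus(-\mathbb R^{n+1}_+)$ as a countable union of nonempty compact sets $X_j$. The closed cone $\mathbb R_+X_j$ meets $-\mathbb R^{n+1}_+$ only at $0$, and so $\mathbb R_+X_j+\mathbb R^{n+1}_+$ is closed. For $y\in C$ with $y\le0$, the cone
$$\mathbb R_+y+\mathbb R^{n+1}_+=\{z:z_i\ge0\text{ whenever }y_i=0\}$$
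is one of finitely many closed cones. Hence $C$ is a countable union of closed monotone cones $C_j$.

[**Parameterization of the boundaries**]. Fix $j$. For $z\in\{0\}\times\mathbb R^n$, let $\tau(z)=\min\{t:z+t\mathbf 1\in C_j\}$. This is finite, since otherwise $-\mathbf 1\in C_j$ and hence $-e_0\in C_j$. The function $\tau$ is positively homogeneous, and by monotonicity it is $1$-Lipschitz for the maximum norm. As $C_j=\{z+t\mathbf 1:t\ge\tau(z)\}$, we obtain
$$\partial C_j=\mathbb R_+E_j,\qquad E_j:=\{z+\tau(z)\mathbf 1:\|z\|_\infty=1\}.$$
The set $E_j$ does not contain $0$ and is a union of $2n$ Lipschitz images of $[0,1]^{n-1}$. Since $-e_0\notin C_j$, every half-line with direction $-e_0$ leaves $C_j$. So $C_j=\mathbb R_+E_j+\mathbb R_+e_0$.

[**Gluing**]. Put $k=2n-1$. Applying Lemma 2.3 to all these Lipschitz images gives countably many $C^2$ maps $\gamma_l:\mathbb R^k\to C$ such that the sets $\gamma_l([0,1]^k)$ cover $\bigcup_jE_j$.

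Choose disjoint closed cubes $T_l\subset[0,1]^k$, with cutoff functions $\chi_l$ as in Lemma 2.3. Let $\alpha_l$ be an affine map taking the core of $T_l$ onto $[0,1]^k$. Put
$$G=\sum_l\varepsilon_l\,\chi_l\cdot(\gamma_l\circ\alpha_l),$$
where the numbers $\varepsilon_l>0$ make the series converge in $C^2$. The image $Y$ of $G$ satisfies $Y\subseteq C$ and $\mathbb R_+Y+\mathbb R_+e_0=C$. As $G$ is constant outside a compact set,
$$g(v)=G(v_2/v_1,\dots,v_{2n}/v_1)$$
extends to an even $C^2$ map on $\mathbb S^{2n-1}$ with image $Y$. Lemmas 2.2 and 2.1 give (iii).

[**Slater point**]. If $C$ is strict at $x^0$, use the single closed cone $C$ and its $2n$ maps $\gamma_l$, and take instead
$$G=\mathbf 1+\sum_l\chi_l\cdot(\gamma_l\circ\alpha_l-\mathbf 1).$$
The image has the same two properties. Moreover, $\langle G,\hat x^0\rangle>0$ everywhere, because this holds for $\mathbf 1$ and for each $\gamma_l$. Lemma 2.1 completes the proof. □

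**Corollary 2.1. (Feasible Sets with Strong Duality)** *Every nonempty closed convex set $K\subseteq\mathbb R^n_+$ is the robust feasible set of a compact system of size $2n$ with strong duality. If $K$ has interior points, the system can be chosen to have a robust Slater point.*

*Proof.* Apply Theorem 2.1 to $C_K$, which is strict at every interior point of $K$, and use (1.1). □

**Corollary 2.2. (Optimistic Dual Values)** *Let $\varphi:\mathbb R^n\to\mathbb R\cup\{-\infty\}$ be upper semicontinuous, nondecreasing and positively homogeneous, with $\varphi(0)=0$. Then there is a compact system of size $2n$ with $\sup(ODP)=\varphi(c)$ for every $c$.*

*Proof.* Apply Theorem 2.1 to the closed monotone cone $\{(b,c):b\ge-\varphi(c)\}$. □

**Example 2.1.** Let $\Gamma\subseteq\mathbb R^n_+$ be any closed cone containing the nonnegative coordinate axes. Put $\varphi(c)=\mathbf 1^Tc-\mathrm{dist}_{\ell_1}(c,\Gamma)$ for $c\ge0$, and $\varphi(c)=-\infty$ otherwise. The associated cone is strict at $(2,\dots,2)$, and $\mathcal F=\{x:x\ge\mathbf 1\}$. For $c\ge0$, the duality gap is $\mathrm{dist}_{\ell_1}(c,\Gamma)$. So, even under the robust Slater condition, the objectives with finite value and no gap can form an arbitrary cone $\Gamma$ of this kind.

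## 3 Optimality of the Size $2n$

A convex body is *smooth* if it has only one supporting hyperplane at each boundary point. Let $K$ be smooth. A boundary point $x^*$ with inner unit normal $a$ is *flat* if
$$\mathrm{dist}(x^*+td,K)=o(t^2)\ \text{ as }t\downarrow0,\quad\text{for every }d\perp a.$$
We then call $a$ a *flat normal*. A convex body is *densely flat* if it is smooth and its flat normals are dense in $\mathbb S^{n-1}$.

**Example 3.1.** Let $\mathbb B$ be the unit ball and let $(u_j)$ be dense in $\mathbb S^{n-1}$. Let $\sigma$ range over the coordinate sign changes, and consider the Minkowski sum
$$K_0=\mathbb B+\sum_{j\ge1}2^{-j}\sum_\sigma\big(\mathbb B\cap(\sigma u_j)^\perp\big).$$
It is smooth because $\mathbb B$ is a summand. Its face with normal $u_j$ contains an $(n-1)$-dimensional disc. So $K_0$ is densely flat. It is also invariant under every $\sigma$.

Such bodies are in fact typical. Outside a meagre set in the Hausdorff metric, convex bodies are smooth (Klee [13]) and have zero curvature in all tangent directions at almost every boundary point (Zamfirescu [18]). The normal map of a smooth body is continuous and onto, so these bodies are densely flat.

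For a unit vector $a$, write $y(a)=(-\min_{x\in K}a^Tx,\ a)\in C_K$.

**Lemma 3.1.** *Suppose that the robust feasible set of a system is a smooth convex body $K$ and that $D$ is closed.*

(i) *For every unit vector $a$, there exist $A\in\mathcal V$, $v\in\mathbb S^{m-1}$ and $\lambda>0$ with $q_A(v)=\lambda y(a)$.*

(ii) *If $a$ is a flat normal, then for any such $A,v,\lambda$ there exists $z\in\mathbb R^m$ with*
$$A_iv=(v^TA_iv)\,z,\qquad i\in I.\tag{3.1}$$

*Proof.* (i) Let $x^*$ minimize $a^Tx$ on $K$. The points $x^j=x^*-a/j$ are infeasible, so there are unit vectors $y^j\in D$ with $\langle y^j,\hat x^j\rangle<0$. A cluster point $y\in D$ satisfies $y\ne0$ and $\langle y,\hat x^*\rangle\le0$.

Write $y=\sum_lq_A(v_l)+re_0$. All terms belong to $C_K$, so all of them are orthogonal to $\hat x^*$. Thus $r=0$, and some $q_A(v_l)\ne0$ defines a supporting half-space at $x^*$. By smoothness, it is a positive multiple of $y(a)$.

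(ii) Let $x^*$ be a flat point with normal $a$. Since $A(x)\succeq0$ on the compact set $K$, there is a constant $\beta$ with
$$\|A(x)v\|^2\le\beta\,v^TA(x)v=\beta\lambda\,a^T(x-x^*),\qquad x\in K.$$
In particular, $A(x^*)v=0$. For $d\perp a$, insert points $x=x^*+td+o(t^2)$ of $K$, divide by $t^2$ and let $t\downarrow0$. This gives $\sum_{i\ge1}d_iA_iv=0$. Hence $A_iv=\lambda a_iz$ for $i\ge1$, where $z=\lambda^{-1}\sum_{i\ge1}a_iA_iv$. Finally, $A(x^*)v=0$ gives $A_0v=-\lambda(a^Tx^*)z$. □

**Theorem 3.1. (Lower Bound)** *Let $K\subset(0,\infty)^n$ be a densely flat convex body. Every system with robust feasible set $K$ and closed characteristic cone has size $m\ge2n$. In particular, this applies to systems with strong duality and to compact systems with a robust Slater point.*

*Proof.* [**Uniform bounds**]. For $R\in\mathbb N$, let $W_R$ be the set of all $(A,v,a,\lambda)$ with
$$A\in\mathcal V,\quad\max_i\|A_i\|\le R,\quad\|v\|=\|a\|=1,\quad 1/R\le\lambda\le R,\quad q_A(v)=\lambda y(a).$$
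These sets are compact. By Lemma 3.1(i), their projections to the variable $a$ cover $\mathbb S^{n-1}$. By Baire's theorem, the projection of some $W_R$ contains a nonempty open set $O\subseteq\mathbb S^{n-1}$.

Let $W\subseteq W_R$ be the compact subset on which (3.1) holds with $z=\lambda^{-1}\sum_{i\ge1}a_iA_iv$. Note that $\|z\|\le nR^2$. By Lemma 3.1(ii), the projection of $W$ contains all flat normals in $O$, and hence all of $O$.

[**Quadratic estimate**]. Take $(A,v,a,\lambda)$ and $(B,w,a',\lambda')$ in $W$, and let $x$ and $x'$ be boundary points of $K$ with normals $a$ and $a'$. We have $w^TB(x')w=0$. Since $\mathcal V$ is a product, replacing a single $B_i$ by $A_i$ keeps this expression nonnegative. As $\hat x'>0$, it follows that $q_B(w)\le q_A(w)$.

Put $h=w-v$. By (3.1),
$$q_A(w)=(1+2z^Th)\lambda y(a)+q_A(h).$$
So the vector $u=\lambda'y(a')-(1+2z^Th)\lambda y(a)$ satisfies
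$$u\le R\|h\|^2\mathbf 1\quad\text{and}\quad\langle u,\hat x\rangle=\lambda'\langle y(a'),\hat x\rangle\ge0.$$
The coordinates of $\hat x$ are bounded above and away from zero on $K$. Hence $\|u\|=O(\|h\|^2)$, uniformly over $W$.

For small $h$, this puts the unit vector $a'$ within $O(\|h\|^2)$ of a positive multiple of $a$. So there is a constant $\beta$ with
$$\|a'-a\|\le\beta\|w-v\|^2.\tag{3.2}$$
After enlarging $\beta$, this holds for all pairs in $W$.

[**Dimension count**]. By (3.2), $a$ is a function of $v$ on the projection of $W$ to $\mathbb S^{m-1}$, and the image of this function contains $O$. Suppose that $m-1\le2(n-1)$. Lemma A.1, applied in finitely many charts, shows that the image has $(n-1)$-dimensional measure zero. This is a contradiction, and so $m\ge2n$. □

Together with Corollary 2.1, this shows that the least size of a representation with strong duality is exactly $2n$ for a typical convex body in the open orthant.

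**Remark 3.1. (The role of closedness)** If $D$ is not required to be closed, size $2$ suffices for every nonempty closed convex $K\subseteq\mathbb R^n_+$. Take a dense sequence $(y^l)$ in $C_K$, and repeat the gluing step of Theorem 2.1 with $k=1$ and constant maps $\gamma_l=y^l$. Then $D$ is a dense subset of $C_K$, and so $\mathcal F=K$.

## 4 Ellipsoidal Uncertainty

The uncertainty sets of Section 2 may be as complicated as the cone itself. We now require them to be ellipsoids and leave the size free. Here $n\ge1$. The first step replaces the $C^2$ map of Lemma 2.2 by a quartic map of a special form.

**Lemma 4.1.** *Let $E\subset\mathbb R^{n+1}$ be nonempty, compact and semialgebraic. There exist integers $m,s$, a number $\kappa>0$, and matrices $G_i,P_j,H_{ij}\in S^m$ $(i\in I,\ 1\le j\le s)$ such that the functions*
$$p(v)=\sum_j(v^TP_jv)^2,\qquad g_i(v)=v^TG_iv+\sum_j(v^TH_{ij}v)(v^TP_jv)$$
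*have the following properties:*

(a) *The set $Z=\{v\in\mathbb S^{m-1}:p(v)=0\}$ satisfies $g(Z)=\kappa E$.*

(b) *For each $v\in\mathbb S^{m-1}$, there exist $t>0$ and $y\in E$ with $g(v)-p(v)\mathbf 1\ge ty$.*

*Proof.* Call a finite list $f$ of polynomials in $\eta\in\mathbb R^k$ *clean* if its zero set $M$ is a compact smooth manifold of pure dimension and, at each point of $M$, the kernel of the Jacobian of $f$ is the tangent space. Then $\mathrm{dist}(\eta,M)=O(\|f(\eta)\|)$ near $M$. A function on $M$ is *regular* if it is a quotient $P/Q$ of polynomials, where $Q$ has no zero on $M$.

The following operations preserve cleanness, and in each case the new zero set projects onto the old one:

1. adjoining a variable $z$ and the polynomial $Qz-P$, where $P/Q$ is regular;
2. adding to one member of the list a polynomial multiple of another;
3. adjoining a variable $z$ and the polynomial $z^2+\|\eta\|^2-R^2$, where $R>\max_M\|\eta\|$.

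By adjoining products of two variables and substituting them, operations 1 and 2 reduce all degrees to at most two. Members that already have degree at most two are left unchanged.

[**A quadratic presentation**]. Lemma A.2 provides a clean list whose zero set has a regular map $\pi$ onto $E$. Adjoin the components of $\pi$ as variables and reduce degrees. We obtain a clean list $f_1,\dots,f_{s_0}$ of degree at most two, with zero set $M\subset\mathbb R^k$, and a linear map $\pi$ with $\pi(M)=E$. Let $\rho$ be the nearest-point projection onto $M$, which is smooth near $M$.

[**Removal of normal derivatives**]. The Jacobian $J$ of this list has constant rank on $M$. So, on $M$,
$$\det(tI_{s_0}-JJ^T)=t^\nu(\omega+t\psi(t)),$$
where $\nu$ is constant, $\omega$ and the coefficients of $\psi$ are polynomials in $\eta$, and $\omega$ has no zero on $M$. The matrix $JJ^T\psi(JJ^T)$ acts as $-\omega$ on the range of $J$. Hence the regular map
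$$h_i=\omega^{-1}\psi(JJ^T)J\nabla\pi_i$$
satisfies $J(\nabla\pi_i+J^Th_i)=0$. Thus $\nabla\pi_i+J^Th_i$ is the tangential component of $\nabla\pi_i$, that is,
$$\nabla\pi_i+\sum_{j\le s_0}h_{ij}\nabla f_j=\nabla(\pi_i\circ\rho)\quad\text{on }M.\tag{4.1}$$

Adjoin variables $z_{ij}$ for the functions $h_{ij}$, reduce degrees, and then apply operation 3. This extends our list to a clean list $f_1,\dots,f_s$ of degree at most two, in variables $\xi=(\eta,(z_{ij}),\dots)\in\mathbb R^{m-1}$. Its last member is $\|\xi\|^2-R^2$. Its zero set $M'$ projects onto $M$, and $z_{ij}=h_{ij}(\eta)$ on $M'$. Put
$$\Psi_i(\xi)=\pi_i(\eta)+\frac{1+R^2}{1+\|\xi\|^2}\sum_{j\le s_0}z_{ij}f_j(\eta).$$
By (4.1), the function $\Psi_i(\xi)-\pi_i(\rho(\eta))$ vanishes on $M'$ together with its gradient. Therefore
$$\Psi_i(\xi)=\pi_i(\rho(\eta))+O\Big(\sum_{j\le s}f_j(\xi)^2\Big)\quad\text{near }M'.\tag{4.2}$$

[**Homogenization**]. Let $\kappa=1/(1+R^2)$ and $\hat\xi=(1,\xi)$. Define symmetric matrices by
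$$\hat\xi^TP_j\hat\xi=f_j(\xi),\qquad\hat\xi^TG_i\hat\xi=\pi_i(\eta),\qquad\hat\xi^TH^0_{ij}\hat\xi=z_{ij}/\kappa\quad(j\le s_0),$$
and let $H^0_{ij}=0$ for $j>s_0$. Put $H_{ij}=H^0_{ij}+(\Lambda+1)P_j$, where $\Lambda>0$ is to be chosen.

The last polynomial excludes from $Z$ all vectors with first coordinate $v_0=0$. Hence $Z=\{\pm\sqrt\kappa\,\hat\xi:\xi\in M'\}$, and (a) follows.

For a unit vector $v=v_0\hat\xi$, we have
$$g_i(v)-p(v)=v_0^2\Psi_i(\xi)+\Lambda p(v),\qquad p(v)=v_0^4\sum_jf_j(\xi)^2.$$
By (4.2), there is an open neighborhood $U$ of $Z$ on which $g(v)-p(v)\mathbf 1\ge v_0^2\,\pi(\rho(\eta))$ for all large $\Lambda$. On $\mathbb S^{m-1}\setminus U$, the function $p$ is bounded away from zero. There $g(v)-p(v)\mathbf 1$ dominates a fixed point of $E$ once $\Lambda$ is large. This proves (b). □

**Theorem 4.1. (Realization by Ellipsoids)** *Let $\varepsilon>0$. For a monotone cone $C\subseteq\mathbb R^{n+1}$, the following statements are equivalent:*

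(i) *$C$ is the robust characteristic cone of a system with semialgebraic uncertainty sets.*

(ii) *$C$ is semialgebraic.*

(iii) *$C$ is the robust characteristic cone of a system, of some size, in which each $\mathcal V_i$ is a full-dimensional ellipsoid whose longest axis is at most $1+\varepsilon$ times its shortest axis.*

*If a semialgebraic $C$ is strict at $x^0$, then the system in* (iii) *can be chosen with robust Slater point $x^0$.*

*Proof.* Clearly (iii) implies (i), and (i) implies (ii) by the Tarski–Seidenberg theorem. Assume (ii).

[**A compact generating set**]. If $C$ is closed, put $E=C\cap\mathbb S^n$. Otherwise, write $C\cap\mathbb S^n$ as a finite union of sets $X_l\setminus X_l'$, where $X_l,X_l'\subseteq\mathbb S^n$ are compact and semialgebraic, and put
$$E=\bigcup_l\big\{\mathrm{dist}(y,X_l'\cup\{0\})\,y:\ y\in X_l\big\}.$$
In both cases, $E$ is compact and semialgebraic and $\mathbb R_+E=C$. By Lemma 2.1, it suffices to model $E$ with ellipsoids of the required shape.

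[**The ellipsoids**]. Take the matrices of Lemma 4.1. For $\mu\ge1$, define
$$A_i^\Delta=G_i+\mu(I_m-\Delta)+\sum_j\mathrm{Tr}(H_{ij}\Delta)P_j,\qquad\mathcal V_i=\{A_i^\Delta:\Delta\in S^m,\ \|\Delta\|\le1\}.\tag{4.3}$$
The linear part of $\Delta\mapsto A_i^\Delta$ is $-\mu\,\mathrm{Id}$ plus a fixed operator. So the axis condition holds for large $\mu$. For $v\in Z$ and $\Delta=vv^T$, we have $v^TA_i^\Delta v=g_i(v)$ for all $i$. Lemma 4.1(a) gives (M1) after rescaling $v$.

[**Multipliers of arbitrary rank**]. Let $F\succeq0$ have trace one, and put $N_i(F)=\sum_j\mathrm{Tr}(P_jF)H_{ij}$. The Cauchy–Schwarz inequality and the bound $t\le\mu/2+t^2/(2\mu)$ give
$$\mathrm{Tr}(A_i^\Delta F)\ge\mathrm{Tr}(G_iF)+\mu-\|\mu F-N_i(F)\|\ge\Phi_i(F)+\frac\mu2\big(1-\|F\|^2\big),$$
where
$$\Phi_i(F)=\mathrm{Tr}(G_iF)+\mathrm{Tr}\big(FN_i(F)\big)-\frac{\|N_i(F)\|^2}{2\mu}.$$
On the set of such $F$, the functions $\Phi_i$ have a Lipschitz constant $L$ that does not depend on $\mu\ge1$.

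Let $w$ be a unit eigenvector for the largest eigenvalue $\lambda$ of $F$. Then $\|F-ww^T\|\le2(1-\lambda)$ and $\|F\|^2\le\lambda$. Also, $\|N_i(ww^T)\|^2\le p(w)\sum_j\|H_{ij}\|^2$. Choose $\mu$ with $\mu\ge4L$ and $2\mu\ge\max_i\sum_j\|H_{ij}\|^2$. Then
$$\mathrm{Tr}(A_i^\Delta F)\ge\Phi_i(ww^T)\ge g_i(w)-p(w)$$
for every $i$ and every $\Delta$ with $\|\Delta\|\le1$. Lemma 4.1(b) now gives (M2). □

**Corollary 4.1. (Feasible Sets under Ellipsoidal Uncertainty)**

(i) *Every nonempty closed convex semialgebraic set $K\subseteq\mathbb R^n_+$ is the robust feasible set of a system with ellipsoidal uncertainty sets and strong duality.*

(ii) *A set $K\subseteq\mathbb R^n$ has the form*
$$K=\Big\{x:\ B^0(x)+\sum_{j=1}^ku_jB^j(x)\succeq0\ \ \forall u\in\mathbb R^k,\ \|u\|\le1\Big\},\tag{4.4}$$
*for some $k,m$ and affine maps $B^j:\mathbb R^n\to S^m$, if and only if it is closed, convex and semialgebraic.*

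*Proof.* For (i), apply Theorem 4.1 to $C_K$.

In (ii), necessity is clear, as are the cases $K=\emptyset$ and $K=\mathbb R^n$. Suppose first that $K\subseteq\mathbb R^n_+$. In the system from (i), use one common $\Delta$ in all the matrices (4.3). This defines a set of the form (4.4) that contains $K$. Since (M1) was verified with a common $\Delta$, this set satisfies every inequality in $C_K$. So it equals $K$.

In general, choose a maximal family of affine functions $\ell_1,\dots,\ell_r$ that are nonnegative on $K$ and have independent linear parts. Every affine function nonnegative on $K$ factors through the surjection $T=(\ell_1,\dots,\ell_r)$. Hence $K=T^{-1}(T(K))$, and $T(K)\subseteq\mathbb R^r_+$ is closed, convex and semialgebraic. Substitute $T(x)$ into a representation of $T(K)$. □

**Remark 4.1. (Comparison with known results)** For spectral norm balls, [11, Theorem 3.1] reduces the optimistic dual to one semi-definite program, and [11, Section 4] asks for other tractable classes. For Frobenius balls with centers $\bar A_i$ and radii $\rho_i$, the robust constraint is
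$$\bar A(x)\succeq\Big(\rho_0+\sum_{i=1}^n\rho_i|x_i|\Big)I_m,$$
which is also semi-definite representable.

Representability can fail for ellipsoids of arbitrarily small eccentricity, even under strong duality. Scheiderer [14] constructed compact convex semialgebraic sets that are not spectrahedral shadows, that is, not projections of solution sets of linear matrix inequalities. Regard one as a body in its affine hull and translate it into the orthant. Theorem 4.1 makes it the robust feasible set of a system with nearly round ellipsoids, a robust Slater point and strong duality. The cone $D$ is not a spectrahedral shadow either, because that class is closed under dual cones and affine sections. Unlike the NP-hardness result of [3], this excludes exact semi-definite descriptions of every size and needs no complexity assumption.

## 5 The Sign Restriction

Translating $x$ mixes $A_0$ with the other matrices and destroys the product form of $\mathcal V$. The next result shows that representability with strong duality does depend on the position of the feasible set.

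**Theorem 5.1. (A Convex Cone That Is Not Characteristic)** *Let $K\subset\mathbb R^n$ be a densely flat convex body that is invariant under all coordinate sign changes. Then no system, of any size, has robust feasible set $K$ and a closed characteristic cone. In particular, $C_K$ is not a robust characteristic cone.*

*Proof.* Suppose that such a system exists. Since $0$ is an interior point of $K$, for fixed $A_0\in\mathcal V_0$ and small $\delta>0$ we have $-A_0\preceq\delta B\preceq A_0$ for all $B\in\mathcal V_1\cup\mathcal V_2$. So these two sets are bounded. Let $L_i$ be the linear span of $\mathcal V_i$, $i=1,2$.

[**Consequences of symmetry**]. Let $a$ be a flat normal with $a_1a_2\ne0$, at a point $x$. Choose $A$ and $v$ by Lemma 3.1, and put $q_i=v^TA_iv$. Then
$$q_1q_2\ne0,\qquad A_1v/q_1=A_2v/q_2,\tag{5.1}$$
and $q_1/q_2=a_1/a_2$.

Let $i\in\{1,2\}$. We have $x_i\ne0$, since otherwise reflection in the $i$-th coordinate would give a second normal at $x$. In the identity $v^TA(x)v=0$, replace $A_i$ by any $B\in\mathcal V_i$ and $x_i$ by $\pm x_i$. The result is nonnegative, so $-x_iq_i\pm x_i\,v^TBv\ge0$. Thus $|v^TBv|\le|q_i|$.

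The convex hull of $\mathcal V_i\cup(-\mathcal V_i)$ is a neighborhood of $0$ in $L_i$. Hence there is a constant $R$, independent of $a$, with
$$\|A_i\|\le R,\qquad|v^TBv|\le R\,\|B\|\,|q_i|\quad\forall B\in L_i,\quad i=1,2.\tag{5.2}$$

[**Curve selection**]. Let $\Sigma$ be the set of all $(A_1,A_2,v,\theta)\in L_1\times L_2\times\mathbb S^{m-1}\times\mathbb R$ that satisfy (5.1), (5.2) and $\theta=q_1/q_2$. This set is semialgebraic, whatever the sets $\mathcal V_i$ may be. Since flat normals are dense, the closure of $\Sigma$ contains a point with $\theta=0$.

By the Nash curve selection lemma [4, Proposition 8.1.13], there is an analytic curve, defined for $|t|<1$, that passes through this point at $t=0$ and lies in $\Sigma$ for $t>0$. Along it, for $t>0$,
$$\frac{\dot q_i}{q_i}=\frac{v^T\dot A_iv}{q_i}+2\dot v^T\frac{A_iv}{q_i}.$$
By (5.1), the last term is the same for $i=1$ and $i=2$. As $\dot A_i\in L_i$, (5.2) yields
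$$\Big|\frac d{dt}\log|\theta|\Big|\le R\big(\|\dot A_1\|+\|\dot A_2\|\big).$$
The right-hand side is bounded on $(0,1/2]$. This contradicts $\theta(t)\to0$ as $t\downarrow0$. □

So the body $K_0$ of Example 3.1 is not the robust feasible set of any system with strong duality. For each of its translates in the open orthant, the least size of such a system is exactly $2n$.

## 6 Conclusion and Further Research

We have determined the monotone robust characteristic cones. They are the monotone $F_\sigma$ cones for general uncertainty sets, with optimal universal size $2n$ when $n\ge2$, and the monotone semialgebraic cones for ellipsoids. Within the orthant, strong duality therefore imposes nothing on a nonempty robust feasible set beyond closedness and convexity. These are results on expressive power, and they do not provide efficient algorithms.

Two questions remain open. The first is to characterize the characteristic cones that are not monotone, where Theorem 5.1 shows that a further condition is needed. The second is to bound the size in Theorem 4.1 in terms of $n$ and a polynomial description of the cone. Our proof passes through resolution of singularities and gives no useful estimate.

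## Appendix: Two Auxiliary Results

**Lemma A.1.** *Let $d\ge1$ and $k\le2d$, and let $Z\subset\mathbb R^k$ be compact. If $p:Z\to\mathbb R^n$ satisfies $\|p(v)-p(w)\|\le\beta\|v-w\|^2$, then $p(Z)$ has $d$-dimensional Hausdorff measure zero.*

*Proof.* We may assume that $k=2d$. Fix $N\in\mathbb N$. Consider the $O(\delta^{-k})$ closed cubes of a grid of mesh $\delta$ that meet $Z$, and divide each into $N^k$ equal closed subcubes. Call a cube *full* if all its subcubes meet $Z$.

Two points of $Z$ in a full cube $Q$ are joined by a chain in $Z$ with at most $N$ steps, each of length at most $2\sqrt k\,\delta/N$. So $p(Z\cap Q)$ has diameter at most $4k\beta\delta^2/N$.

Each remaining cube has a subcube inside $\{v:0<\mathrm{dist}(v,Z)\le\sqrt k\,\delta\}$, and the volume of this set tends to zero with $\delta$. So there are $o(\delta^{-k})$ such cubes, each with an image of diameter at most $k\beta\delta^2$.

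The sum of the $d$-th powers of all these diameters is $O(N^{-d})+o(1)$. Let $\delta\to0$ and then $N\to\infty$. □

The second lemma is a standard consequence of resolution of singularities. Clean lists and regular functions were defined in the proof of Lemma 4.1.

**Lemma A.2.** *Every nonempty compact semialgebraic set $E$ is the image, under a regular map, of the zero set of a clean list.*

*Proof.* By the finiteness theorem [4, Theorem 2.7.2], $E$ is a finite union of sets $\{y:p_1(y)\ge0,\dots,p_r(y)\ge0\}$ with polynomials $p_j$. Each of these is a projection of the compact algebraic set $\{(y,t):t_j^2=p_j(y)\ \forall j\}$.

Let $X$ be an irreducible real algebraic set. By Hironaka's theorem [9] (see also [7]), there exist a nonsingular real algebraic set $\tilde X$ and a proper regular map $\tilde X\to X$ that is an isomorphism over $X\setminus\mathrm{Sing}\,X$. If $X$ is compact, so is $\tilde X$. The algebraic set $\mathrm{Sing}\,X$ has smaller dimension than $X$. By induction on the dimension, $E$ is a finite union of regular images of compact nonsingular algebraic sets.

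Multiply these sets by circles to equalize their dimensions, and place them in distinct parallel hyperplanes of one Euclidean space. Their union $M$ is compact and nonsingular, and the maps combine to a regular map from $M$ onto $E$. By nonsingularity, generators of the ideal of $M$ form a clean list [4, Section 3.3]. □

## References

[1] S. M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, *Proc. Amer. Math. Soc.*, 117 (1993), 279–283.

[2] A. Beck and A. Ben-Tal, Duality in robust optimization: primal worst equals dual best, *Oper. Res. Lett.*, 37 (2009), 1–6.

[3] A. Ben-Tal and A. Nemirovski, Robust convex optimization, *Math. Oper. Res.*, 23 (1998), 769–805.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[5] N. Dinh, M. A. Goberna, M. A. López and M. Volle, Characterizations of robust and stable duality for linearly perturbed uncertain optimization problems, arXiv:1803.04673.

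[6] M. A. Goberna, L. Hernández and M. I. Todorov, On linear inequality systems with smooth coefficients, *J. Optim. Theory Appl.*, 124 (2005), 363–386.

[7] H. Hauser, The Hironaka theorem on resolution of singularities, *Bull. Amer. Math. Soc.*, 40 (2003), 323–403.

[8] J. W. Helton and J. Nie, Sufficient and necessary conditions for semidefinite representability of convex hulls and sets, *SIAM J. Optim.*, 20 (2009), 759–791.

[9] H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero I, II, *Ann. of Math.*, 79 (1964), 109–326.

[10] D. Jaume and R. Puente, Representability of convex sets by analytical linear inequality systems, *Linear Algebra Appl.*, 380 (2004), 135–150.

[11] V. Jeyakumar and G. Y. Li, Strong duality in robust semi-definite linear programming under data uncertainty, *Optimization*, 63 (2014), 713–733. Numbering follows the preprint of March 1, 2012.

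[12] R. Kaufman, A singular map of a cube onto a square, *J. Differential Geom.*, 14 (1979), 593–594.

[13] V. Klee, Some new results on smoothness and rotundity in normed linear spaces, *Math. Ann.*, 139 (1959), 51–63.

[14] C. Scheiderer, Spectrahedral shadows, *SIAM J. Appl. Algebra Geom.*, 2 (2018), 26–44.

[15] A. L. Soyster, Convex programming with set-inclusive constraints and applications to inexact linear programming, *Oper. Res.*, 21 (1973), 1154–1157.

[16] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.*, 1 (1935), 514–517.

[17] Y. Yomdin, On functions representable as a supremum of a family of smooth functions, *SIAM J. Math. Anal.*, 14 (1983), 239–246.

[18] T. Zamfirescu, The curvature of most convex surfaces vanishes almost everywhere, *Math. Z.*, 174 (1980), 135–139.

[19] J. Zhen, D. Kuhn and W. Wiesemann, A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle, arXiv:2105.00760.
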